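# Multi-Server Secure Aggregation from General Key Sources: An Algebraic Converse and the Cost of Mismatched Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation is usually analyzed with keys designed over the field of the inputs. We study how many input bits can be aggregated per sample of a *given* key source, in a multi-server network with $K$ users and an arbitrary list of protected and colluding sets. For every finite key source, we prove a converse for zero-error protocols that allows interaction, private randomness and sublinear leakage. It combines the value $\Lambda$ of a covering linear program with a tensor parameter of the support of the source.

For uniform zero-sum keys over a prime field $\mathbb F_\ell$, the converse is nearly tight. These keys support $\log\ell$ bits per sample when the inputs have characteristic $\ell$. For fixed $\ell$ and any other input characteristic, we show that the zero-error capacity is $1/\Lambda$ up to a factor $O(\log^2K)$, for every topology and every nontrivial security list. When all users are protected, the mismatch therefore costs a factor of $K$, up to logarithms. A second converse shows that an unbounded loss persists under vanishing error for fixed input characteristic. It is order-optimal for large $\ell$ when all users are protected. Our schemes for mismatched keys are interactive and have zero error and exponentially small leakage.

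## I. Introduction

In secure aggregation, servers learn the sum of the users' inputs while prescribed inputs remain hidden. Information-theoretic protocols achieve this with correlated keys that are distributed before the inputs are available.

Li, Zhang, He and Caire [1] studied a multi-server network in which both the protected sets and the colluding sets are arbitrary. A trusted key server chooses the key distribution, and the goal is to minimize its entropy. Their conclusion asks about prescribed key structures, and about security requirements imposed on individual pairs of sets.

This paper allows an arbitrary key distribution and an arbitrary list of requirements, and asks what the keys are worth. The corresponding question for secret key agreement has a complete answer: the capacity of any finite source is given by a formula in its joint entropies [8]. The converse bounds in [1]–[4] are likewise statements about entropies of keys, so one might expect a similar formula for aggregation.

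We show that there is none. Suppose that $K$ users hold uniform bits whose parity is zero. These keys are ideal for adding binary inputs. For adding ternary inputs with zero error and all users protected, no protocol extracts more than $O((\log K)/K)$ bits per sample from them. We determine this loss up to logarithmic factors for every security list.

### A. Related Work

Optimal rates with designed keys were obtained in [2] for a single server, in [3] for heterogeneous security, and in [1], [4] for multiple servers. Groupwise keys are treated in [2], [5]. Interaction and key distribution are treated in [6], [7]. In these works, the key symbols belong to the field used for aggregation.

Dependence on algebraic structure is familiar from Körner–Marton coding [9] and from sum-networks [10]. The closest result known to us on mismatched correlations is that of Benhamouda, Degwekar, Ishai and Rabin [11], who rule out certain *local* conversions between additive sharings with different moduli. Here conversion is possible through interaction, and we bound its rate over arbitrarily long blocks.

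Our first converse uses the polynomial method [12], [13], in the form of Strassen's support functionals [15]. It also uses the principle that a highly symmetric tensor is semistable [14], [16]. We give an elementary proof of the version we need. Our second converse uses entropic sumset inequalities [17], [18], [20], and the idea of detecting torsion by dilation from [19]. The schemes combine dining-cryptographers sums [21], power-sum collision resolution [22], key generation from anonymity [23], [24], and leftover hashing [25].

### B. Summary of Contributions

- We bound the zero-error capacity of every finite key source, for every security list (Theorem 1).
- For zero-sum keys of a fixed, mismatched characteristic, we determine the zero-error capacity within a factor $O(\log^2K)$. In a range of larger characteristics, with all users protected, we determine it within a constant number of bits (Theorem 2).
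- For mismatched zero-sum keys, we prove a converse under vanishing error. It is tight up to an absolute constant when all users are protected, the input characteristic $p$ is at most $K$, and $\ell\ge Kp$ (Theorem 3).

*Paper Organization:* Section II formulates the problem and Section III states the results. Sections IV–VI prove the three theorems. Section VII proves the security of the schemes, and Section VIII concludes.

*Notation:* Logarithms are to base 2. We write $W_{\mathcal S}=(W_i)_{i\in\mathcal S}$. The total correlation of a tuple is $\mathrm{TC}(D_1,\dots,D_K)=\sum_iH(D_i)-H(D_1,\dots,D_K)$. The function $g(x)=(1+x)\log(1+x)-x\log x$ is the largest entropy of a nonnegative integer variable with mean $x$. It is increasing and concave.

## II. Problem Formulation

There are $U\ge2$ servers and $K$ users. Server $u$ is attached to a nonempty cluster $\mathcal K_u$, and the clusters partition the users. A *party* is a user or a server.

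The inputs $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$, where $q$ is a power of a prime $p$. Put $W_\Sigma=\sum_iW_i$ and $m=L\log q$.

A *key source* is a distribution $P$ on a finite set $\mathcal Z_1\times\dots\times\mathcal Z_K$. From $n$ independent samples of $P$, user $i$ receives the $i$th components $Z_i^n$. Every party also has finite-valued private coins. Inputs, keys and the coins of different parties are independent.

**Communication protocol.** Finitely many finite-valued messages are sent in a fixed order. Each is a function of the sender's data and of what it has received. A user and its server may exchange private messages, and a server may broadcast to all servers. At the end, every server outputs an estimate of $W_\Sigma$.

**Security model.** A *security list* is any collection of triples $(k,\mathcal S,\mathcal T)$, where $k$ is a server and $\mathcal S,\mathcal T$ are disjoint sets of users. The view $\Omega_{k,\mathcal T}$ consists of all data and messages held by server $k$ and by the users in $\mathcal T$. The leakage is

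$$
\varepsilon=\max_{(k,\mathcal S,\mathcal T)} I\big(W_{\mathcal S};\Omega_{k,\mathcal T}\mid W_\Sigma,W_{\mathcal T}\big).
$$

The protocols of [1] form the special case with a product list, two one-way hops, no coins, zero error and $\varepsilon=0$.

**Performance metrics.** A rate $R$ is achievable if there are protocols with $n\to\infty$, $m/n\to R$, $\varepsilon/n\to0$ and vanishing error probability. The supremum of these rates is $C$. The supremum over protocols that never err is $C_0$. Communication is not limited.

### A. Auxiliary Definitions

**Definition 1 (Units and critical sets).** Fix a triple $(k,\mathcal S,\mathcal T)$. Its *units* are of two kinds:

- each user $x\in\mathcal K_k\setminus\mathcal T$, for which we put $\mathcal H_x=\{x\}$;
- each server $x\ne k$ with $\mathcal K_x\not\subseteq\mathcal T$, for which we put $\mathcal H_x=\mathcal K_x\setminus\mathcal T$.

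A unit is *protected* if $\mathcal H_x\subseteq\mathcal S$. Partition the units by making each protected unit a part and putting all other units, if there are any, into one further part. If there are at least two parts, the triple is *nontrivial* and its parts are *critical sets*.

We assume throughout that the list contains a nontrivial triple.

**Definition 2 ($\Lambda$ and $a$).** With one variable $b_x\ge0$ for each party, let

$$
\Lambda=\min\Big\{\sum_xb_x:\ \sum_{x\in\mathcal C}b_x\ge1\text{ for every critical set }\mathcal C\Big\}.
$$

Let $a$ be the number of users that are protected units of some nontrivial triple. Note that $2\le\Lambda\le K+U\le2K$.

**Example 1.** Suppose that the list contains $(k,\{1,\dots,K\},\emptyset)$ for every server $k$. Then every party forms a critical set by itself, so $a=K$ and $\Lambda=K+U$.

**Definition 3 ($\tau$ and $\eta_p$).** Let $\tau$ be the total correlation of one sample of $P$. A *representation* of $P$ over a field $\mathbb F$ is a function

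$$
t(z)=\sum_{\alpha\in\Phi}c_\alpha\prod_{i=1}^Kf_{i,\alpha_i}(z_i)
$$

that is nonzero exactly on the support of $P$. Here $\Phi$ is a finite set of $K$-tuples, $c_\alpha\in\mathbb F$, and $f_{i,\alpha_i}:\mathcal Z_i\to\mathbb F$.

The *entropy* of the representation is the maximum of $\sum_iH(Q_i)$ over distributions $Q$ on $\Phi$, where the $Q_i$ are the marginals. Let $\eta_p$ be the infimum of this entropy over all representations over fields of characteristic **different from $p$**.

**Example 2.** For a prime $\ell$, the *zero-sum source* over $\mathbb F_\ell$ is uniform on $\{z\in\mathbb F_\ell^K:\sum_iz_i=0\}$. It has $\tau=\log\ell$. For $\ell=2$, it is represented over $\mathbb F_2$ by $t=1+z_1+\dots+z_K$. Each term involves at most one user, which gives $\eta_p=O(\log K)$ for odd $p$.

## III. Main Results

**Theorem 1.** For every finite key source and every security list,

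$$
C_0\le\frac{2\eta_p+\tau}{\Lambda}.
$$

If $a\ge1$, then also $C_0\le(\eta_p+\tau)/a$.

**Corollary 1.** Let $P$ be uniform on a subspace of codimension $r$ of $\mathbb F_\ell^{d_1}\times\dots\times\mathbb F_\ell^{d_K}$, where $\ell\ne p$ is prime. Then $\eta_p\le rKg((\ell-1)/K)$, and

$$
C_0\le\frac{3r(\ell-1)\log(e(K+1))}{\Lambda}.
$$

**Theorem 2.** For the zero-sum source over $\mathbb F_\ell$, the following hold.

1. If $\ell=p$, then $C_0\ge\log\ell$.
2. If $\ell\ne p$, then
$$
\frac1{20\,\Lambda\log(9\Lambda)}\le C_0\le\frac{3(\ell-1)\log(e(K+1))}{\Lambda}.
$$
3. If $\ell\ne p$, $a=K$ and $K\le\ell\le\min\{Kp,2^K\}$, then
$$
\log(\ell/K)-2\le C_0\le\log(\ell/K)+4.
$$

**Remark 1 (Interpretation of Theorem 2).** Matched keys serve all parties at once. Mismatched keys of small characteristic must in effect be divided among the parties, and $\Lambda$ is the total demand. This program has the same covering form as the one in [1, Theorem 2], where it enters only an achievability bound.

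In Example 1 with fixed $\ell$, the source key consumed per input bit rises from at most $K-1$ bits to $K^2$ bits, up to logarithmic factors.

Part 3 concerns the common practice of reserving $\log K$ bits of each key symbol to prevent overflow. In the stated range, no zero-error protocol can avoid this loss.

**Theorem 3.** There is an absolute constant $c$ such that, for the zero-sum source over $\mathbb F_\ell$ with $\ell\ne p$ and for every list with $a\ge3$,

$$
C\le c\,\frac{\log p}{\log a}\,\log\ell.
$$

If $\ell\ge Kp$, then for every list,

$$
C\ge C_0\ge\frac{\log p}{5\log(Kp)}\,\log\ell.
$$

**Remark 2 (Interpretation of Theorem 3).** For $a=K\ge3$, $p\le K$ and $\ell\ge Kp$, both capacities are $\Theta(\log p\,\log\ell/\log K)$. Together with Theorem 2(1), this shows that neither capacity is a function of the source and the list alone. The characteristic of the inputs changes it by an unbounded factor.

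## IV. Proof of Theorem 1

Security forces the inputs to retain entropy, while zero-error correctness limits how much they can retain. We first prove this limit for a single transcript.

### A. Entropy Within One Transcript

**Lemma 1.** Let a finite group $\mathcal G$ act irreducibly on a finite-dimensional vector space $E$. For subspaces $Y,B\subseteq E$ and uniform $\gamma\in\mathcal G$,

$$
\mathbb E\dim(Y\cap\gamma B)\le\frac{\dim Y\,\dim B}{\dim E}.
$$

*Proof.* Fix $B$, and let $\psi(Y)$ be the left side minus the right side. Then

$$
\psi(Y+Y')+\psi(Y\cap Y')\ge\psi(Y)+\psi(Y').
$$

Hence the sum of two maximizers is a maximizer, and there is a unique largest maximizer. Since $\psi$ is $\mathcal G$-invariant, this subspace is invariant, so it is $0$ or $E$. Finally, $\psi(0)=\psi(E)=0$. ∎

**Lemma 2.** Let $\Gamma=\mathbb F_q^L$, $\sigma\in\Gamma$ and $A_i\subseteq\mathcal Z_i^n\times\Gamma$. Let $\mathcal W$ be the set of $w\in\Gamma^K$ for which some $z$ in the support of $P^{\otimes n}$ satisfies $(z_i,w_i)\in A_i$ for all $i$. If $\sum_iw_i=\sigma$ for every $w\in\mathcal W$, then every distribution $\pi$ on $\mathcal W$ satisfies

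$$
\sum_iH(\pi_i)\le n\eta_p.
$$

*Proof.* Fix a representation $t$ of entropy $\eta$ over a field of characteristic different from $p$. Suppose that $\sum_iH(\pi_i)>n\eta+K\delta$ for some $\delta>0$. By continuity, we may assume that $\pi$ is rational.

*Step 1: A tensor with support $\mathcal W$.* Adjoin to the field a primitive $p$th root of unity and independent indeterminates $\xi_{i,z_i,w_i}$. Call the result $\mathbb F$. Define

$$
\Theta(w)=\sum_{z:\ (z_i,w_i)\in A_i\ \forall i}t^{\otimes n}(z)\prod_i\xi_{i,z_i,w_i}.
$$

Distinct $z$ contribute distinct monomials. Thus $\Theta(w)\ne0$ exactly when $w\in\mathcal W$.

Let $N$ be a large multiple of the denominators of $\pi$. Let $\mathcal Y_i\subseteq\Gamma^N$ be the set of sequences of type $\pi_i$, and put $E_i=\mathbb F^{\mathcal Y_i}$. Restricting $\Theta^{\otimes N}$ to $\prod_i\mathcal Y_i$ gives a tensor $\Theta_N\in\bigotimes_iE_i$. It is nonzero, since its entry at any tuple of joint type $\pi$ is nonzero.

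*Step 2: A small cover.* Say that subspaces $B_i\subseteq E_i$ *cover* $\Theta_N$ if its image in $\bigotimes_i(E_i/B_i)$ is zero.

Expanding $t^{\otimes nN}$ writes $\Theta_N$ as a linear combination of tensors $\bigotimes_iv_{i,\alpha_i}$, indexed by $\alpha\in\Phi^{nN}$. The vector $v_{i,\alpha_i}\in E_i$ depends only on the sequence $\alpha_i$ of $i$th components. If $Q$ is the type of $\alpha$, then $\sum_iH(Q_i)\le\eta$. Hence some $i$ satisfies

$$
nH(Q_i)<H(\pi_i)-\delta.
$$

Let $B_i$ be spanned by those $v_{i,\alpha_i}$ for which the type of $\alpha_i$ satisfies this inequality. These spaces cover $\Theta_N$. Counting sequences by type gives

$$
\dim B_i\le N^{O(1)}\,2^{-\delta N}\dim E_i. \tag{1}
$$

*Step 3: Symmetry.* Let $\widehat\Gamma$ be the group of characters $\Gamma\to\mathbb F^\times$. The group $\mathcal G=\widehat\Gamma^N\rtimes S_N$ acts on each $E_i$. Characters multiply the coordinate indexed by $(y_1,\dots,y_N)$ by $\prod_s\chi_s(y_s)$, and $S_N$ permutes the positions.

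This action is irreducible. Indeed, $|\Gamma|$ is invertible in $\mathbb F$, so every coordinate projection is a linear combination of the character actions. Moreover, $S_N$ is transitive on $\mathcal Y_i$.

Permutations fix $\Theta_N$. Characters multiply it by the scalar $\prod_s\chi_s(\sigma)$, because all tuples in $\mathcal W$ have sum $\sigma$. Hence, if $(B_i)_i$ is a cover, then so is $(\gamma B_i)_i$ for every $\gamma\in\mathcal G$.

*Step 4: Removing the cover.* For any $\gamma_1,\dots,\gamma_J\in\mathcal G$, the spaces

$$
\bigcap_j\gamma_jB_1,\quad\sum_j\gamma_jB_2,\quad\dots,\quad\sum_j\gamma_jB_K \tag{2}
$$

also cover $\Theta_N$. To see this, let $E'$ be the tensor product of the quotients by the last $K-1$ spaces. The image of $\Theta_N$ in $E_1\otimes E'$ lies in $(\gamma_jB_1)\otimes E'$ for every $j$, and therefore in their intersection.

If $\dim B_1\le\frac12\dim E_1$, Lemma 1 lets us choose each $\gamma_j$ so that the dimension of the intersection is at least halved. With $J=O(N)$, the first space in (2) becomes zero. Every other dimension grows by a factor of at most $J$.

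Repeat this for $i=2,\dots,K$. Zero spaces remain zero. By (1), a total growth factor of $O(N^K)$ keeps every dimension below $\frac12\dim E_i$ when $N$ is large. We end with the zero spaces covering $\Theta_N$, so $\Theta_N=0$. This is a contradiction. ∎

**Remark 3.** For binary zero-sum keys and odd $p$, the order $n\log K$ in Lemma 2 is attained. Let each user choose an indicator vector of length $n$ and weight $n/K$. If these vectors have all-ones parity, they partition the coordinates, so their sum modulo $p$ is also constant. After shifting one user's key by the all-ones vector, this is an instance of the lemma in which each user has entropy about $(n/K)\log K$.

### B. General Converse Proof

Let $D_i$ consist of the input, keys and coins of user $i$. Let $F_i$ be the transcript on its link, and $F_0$ the broadcast transcript. Let $F$ consist of all messages and all server coins.

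Each user's messages depend only on $D_i$ and its own link. Hence there are nonnegative functions $\psi_i$ and a nonnegative constant $\lambda_f$ such that

$$
\Pr[(D_i)_i=(d_i)_i,\ F=f]=\lambda_f\,P^{\otimes n}(z)\prod_i\psi_i(d_i,f). \tag{3}
$$

**Lemma 3.** Every protocol satisfies

$$
\mathrm{TC}(D_1,\dots,D_K\mid F)+\sum_iI(D_i;F\mid F_i)\le n\tau.
$$

*Proof.* Write $D=(D_i)_i$. Then $I(D;F)$ equals the entropy of $F$ given the server coins. Expand this entropy in time order. Server messages contribute zero. A message $M$ from user $i$ contributes at most

$$
H(M\mid\text{earlier part of }F_i)=I(D_i;M\mid\text{earlier part of }F_i).
$$

Thus $I(D;F)\le\sum_iI(D_i;F_i)$. It follows that

$$
n\tau-\mathrm{TC}(D\mid F)=\sum_iI(D_i;F)-I(D;F)\ge\sum_iI(D_i;F\mid F_i).\qquad∎
$$

For users $i$ and servers $u$, define

$$
e_i=H(W_i\mid F_i),\qquad e_u=H\Big(\sum_{i\in\mathcal K_u}W_i\ \Big|\ F_0\Big).
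$$

**Lemma 4.** Every critical set $\mathcal C$ satisfies $\sum_{x\in\mathcal C}e_x\ge m-\varepsilon$.

*Proof.* Let $\mathcal C$ come from $(k,\mathcal S,\mathcal T)$, and put $Y=\sum_{x\in\mathcal C}\sum_{i\in\mathcal H_x}W_i$. Since the triple has another part, $Y$ is uniform given $(W_\Sigma,W_{\mathcal T})$.

Also, $Y$ is a function of $(W_{\mathcal S},W_\Sigma,W_{\mathcal T})$. This is immediate for a protected unit. For the unprotected part, subtract the other parts and the inputs of $\mathcal T$ from $W_\Sigma$. Therefore $H(Y\mid\Omega_{k,\mathcal T})\ge m-\varepsilon$.

The view contains $F_0$, $W_{\mathcal T}$, and $F_i$ for every $i\in\mathcal K_k$. Subadditivity now gives $H(Y\mid\Omega_{k,\mathcal T})\le\sum_{x\in\mathcal C}e_x$. ∎

*Proof of Theorem 1.* Consider a zero-error protocol. We may let one server broadcast $W_\Sigma$ at the end, since every view already determines it.

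Fix $F=f$. Let $A_i$ be the set of pairs $(z_i,w_i)$ for which $\psi_i>0$ for some value of the coins. By (3), any choice from these sets whose keys lie in the support occurs with positive probability and produces $f$. Its inputs must then have the sum announced in $f$. Lemma 2 gives $\sum_iH(W_i\mid F)\le n\eta_p$. By Lemma 3,

$$
\sum_ie_i\le\sum_iH(W_i\mid F)+\sum_iI(D_i;F\mid F_i)\le n(\eta_p+\tau). \tag{4}
$$

Next, merge each server with its cluster and condition only on $F_0$. The same factorization holds across the clusters. Grouping the indices of a representation cannot increase its entropy. Applying Lemma 2 to the cluster keys and cluster input sums gives

$$
\sum_ue_u\le n\eta_p. \tag{5}
$$

Lemma 4 and the definition of $\Lambda$ give $\Lambda(m-\varepsilon)\le\sum_xe_x$. They also give $a(m-\varepsilon)\le\sum_ie_i$. Combining these with (4) and (5) proves the theorem. ∎

*Proof of Corollary 1.* Clearly $\tau\le r\log\ell$. Write the defining equations of the subspace as $\sum_i\lambda_{j,i}(z_i)=0$ for $j=1,\dots,r$. Then

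$$
t(z)=\prod_{j=1}^r\Big(1-\Big(\sum_i\lambda_{j,i}(z_i)\Big)^{\ell-1}\Big)
$$

represents $P$ over $\mathbb F_\ell$. Its terms are indexed by exponents $\alpha_{j,i}\ge0$ with $\sum_i\alpha_{j,i}\le\ell-1$ for each $j$. Under any distribution on the terms,

$$
\sum_iH(\alpha_i)\le\sum_{j,i}g(\mathbb E\alpha_{j,i})\le rKg\Big(\frac{\ell-1}K\Big).
$$

For $x\ge1$,

$$
Kg(x/K)=K\log(1+x/K)+x\log(1+K/x)\le x\log(e(K+1)).
$$

Substituting into Theorem 1 and using $\log\ell\le\ell-1$ completes the proof. ∎

## V. Proof of Theorem 2

The upper bound in Part 2 is Corollary 1 with $r=1$. In Part 3, Theorem 1 and the inequality $g(x)\le\log(1+x)+\log e$ give

$$
C_0\le g\Big(\frac{\ell-1}K\Big)+\frac{\log\ell}K\le\log(\ell/K)+4.
$$

It remains to construct the schemes.

### A. Matched Keys

Suppose that each party $y$ holds $v_y\in\mathbb F_\ell^n$. User $i$ sends $v_i+Z_i^n$. Server $u$ broadcasts $v_u$ plus the sum of the messages it received. All servers obtain $\sum_yv_y$. We call this a *masked sum*.

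Fix a triple. The *members* of a unit $x$ are $x$ and the users in $\mathcal H_x$. All other parties are *exposed*, and we give their data to the coalition.

For each unit, the coalition sees the sum of its members' vectors plus $\sum_{i\in\mathcal H_x}Z_i^n$. Given $Z_{\mathcal T}^n$, these masks are uniform subject to their total. Hence the view is generated from $\sum_yv_y$, the exposed parties' data, and independent randomness.

When $\ell=p$, take the users' vectors to be their inputs and the servers' vectors to be zero. This proves Part 1, with perfect security.

### B. Aggregation with Mismatched Keys

Both remaining schemes have a first phase that is independent of the inputs. It gives each party $y$ a vector $r_y$ over $\mathbb F_p$, such that all servers know $\sum_yr_y$. Servers forward public data to their users as needed.

In the second phase, one server publishes a uniformly random $\mathbb F_p$-linear map $\varphi$ into $\mathbb F_q^L$. User $i$ sends $W_i+\varphi(r_i)$. Server $u$ broadcasts $\varphi(r_u)$ plus the sum of the messages it received. Every server subtracts $\varphi(\sum_yr_y)$ from the total. This recovers $W_\Sigma$ with zero error.

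For a given triple, let $O$ consist of the coalition's first-phase view and the exposed parties' first-phase data. For each part $\mathcal C_j$, let $\rho_j$ be the sum of $r_y$ over all members of its units.

**Lemma 5.** Suppose that the following holds for every nontrivial triple and every pair of distinct parts $\mathcal C_j,\mathcal C_{j'}$. There is a first-phase variable $O'$ such that:

- $O'$ determines $O$, $\rho_j+\rho_{j'}$, and all the other vectors $\rho_{j''}$;
- with probability $1-2^{-\Omega(n)}$, the law of $\rho_j$ given $O'$ is uniform on a set of size at least $2^{nR}$.

Then every rate below $R$ is achieved with zero error and leakage $2^{-\Omega(n)}$.

The proof is given in Section VII.

### C. Achievable Scheme for Part 2

Let $b$ be an optimal solution of the program defining $\Lambda$. Put $M=2\lceil\Lambda\rceil$, and let $Q=\ell^\beta$ be the smallest power of $\ell$ with $Q\ge4M^2$. Divide the key samples into blocks of length $2M\beta$.

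In each block, one server publicly assigns $M$ tokens independently, choosing party $x$ with probability $b_x/\Lambda$. For each token, its owner secretly chooses a uniform *slot* $s\in\mathbb F_Q$. The parties then compute the masked sum of the vectors

$$
(1,s,\dots,s^{2M-1})\in\mathbb F_Q^{2M}\cong\mathbb F_\ell^{2M\beta}
$$

over all tokens.

Any $2M$ such vectors with distinct slots are linearly independent. The sum therefore determines the number of tokens in each slot modulo $\ell$. Exactly $M$ of these residues are nonzero if and only if all tokens have distinct slots. Call the block *good* in this publicly recognizable case.

In a good block, party $y$ takes the indicator vector of its slots, viewed in $\mathbb F_p^Q$. In any other block it takes zero. The concatenation is $r_y$, and $\sum_yr_y$ is public.

Fix two critical sets of one triple. Call a block *useful* if it is good and each of the two sets contains the owner of a token. Each set has weight at least one, so a block is useful with probability at least

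$$
1-2(1-1/\Lambda)^M-\frac{M^2}{2Q}\ge1-2e^{-2}-\frac18>0.6.
$$

In each useful block, select the first token owned by each of the two sets. Let $O'$ reveal $O$, all owners and all slots, except that it reveals only the unordered pair of slots of the two selected tokens.

Interchanging these two slots changes neither the public sum nor any exposed party's data. By Section V-A, the orientations in the useful blocks are therefore independent fair bits given $O'$. Different orientations give different values of $\rho_j$, and leave $\rho_j+\rho_{j'}$ and the other vectors unchanged.

By Hoeffding's inequality, Lemma 5 applies with $R=0.6/(2M\beta)$. Since $M\le3\Lambda$ and $\beta\le2\log(9\Lambda)$, this is at least $1/(20\Lambda\log(9\Lambda))$. ∎

### D. Achievable Scheme for Part 3

Let $B\le p$ and $d$ be positive integers with $(KB)^d\le\ell$. For each key sample, every user chooses $d$ independent uniform digits from $\{0,\dots,B-1\}$ and reads them as an integer in base $KB$. The parties compute the masked sum of these integers.

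There are no carries and no reduction modulo $\ell$, so the integer sum in every digit position becomes public. Let $r_i$ be the digits of user $i$ modulo $p$, and let $r_u=0$ for servers.

Given two critical sets, choose one user among the members of each. Let $O'$ reveal $O$, the digits of all other users, and the digitwise sums of these two users.

Given the sum $V+V'$ of two digits, $V$ is uniform on an interval. The expected logarithm of its size is

$$
H(V\mid V+V')=2\log B-H(V+V')\ge\log\frac{B^2}{2B-1}.
$$

Reduction modulo $p$ is injective on the digits. Hoeffding's inequality and Lemma 5 give

$$
C_0\ge d\log\frac{B^2}{2B-1}. \tag{6}
$$

Taking $d=1$ and $B=\lfloor\ell/K\rfloor$ gives $C_0\ge\log B-1\ge\log(\ell/K)-2$. ∎

## VI. Proof of Theorem 3

For achievability, take $B=p$ and $d=\lfloor\log\ell/\log(Kp)\rfloor$ in (6). The claim follows from $d\ge\log\ell/(2\log(Kp))$ and $p^2/(2p-1)\ge p^{2/5}$.

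For the converse, we show that the entropy of a partial sum of keys must grow, on average, each time the number of summands doubles.

### A. A Sumset Inequality

For finitely supported variables in an abelian group, define

$$
d[S;S']=H(\tilde S-\tilde S')-\tfrac12H(S)-\tfrac12H(S'),
$$

where $\tilde S,\tilde S'$ are independent copies of $S,S'$. We use three known facts.

- **Ruzsa's inequality** [17]. We have $d[S;S]\le2d[S;S']$.
- **Dilation** [18]. There is an absolute constant $c_0$ such that, for independent $S,S'$ and every integer $j\ge1$,
$$
H(S-jS')-H(S)\le c_0\log(2j)\,d[S;S'].
$$
- **Entropic Balog–Szemerédi–Gowers lemma** [17, Appendix A], [20]. For jointly distributed $S,S'$ and $T=S+S'$,
$$
\sum_t\Pr[T=t]\,d[(S\mid T=t);(S'\mid T=t)]\le3I(S;S')+2H(T)-H(S)-H(S').
$$

**Lemma 6.** Let $\ell\ne p$. Let $S=(X,Y)$ and $S'$ be jointly distributed in $\mathbb F_\ell^n\times\mathbb F_q^L$. Put $T=S+S'$ and $\kappa=2c_0\log(2p)$. Then

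$$
H(Y)\le H(Y\mid X)+I(S;T)+\kappa\big[3I(S;S')+2H(T)-H(S)-H(S')\big].
$$

*Proof.* Let $S^*=(X^*,Y^*)$ be an independent copy of $S$. Then $S-pS^*=(X-pX^*,Y)$. Multiplication by $p$ is injective on $\mathbb F_\ell^n$, so

$$
H(S-pS^*)\ge H(Y)+H(X-pX^*\mid X,Y)=H(Y)+H(X).
$$

The first two facts now give

$$
H(Y)\le H(Y\mid X)+\kappa\,d[S;S'].
$$

Apply this inequality conditionally on $T=t$, and average using the third fact. Finish with $H(Y)\le H(Y\mid T)+I(S;T)$ and $H(Y\mid X,T)\le H(Y\mid X)$. ∎

### B. General Converse Proof

Put $\nu=n\log\ell$, and let $\mathcal A$ be the set of $a$ users in Definition 2. Lemmas 3 and 4 do not require zero error. They give

$$
\mu:=\frac1a\sum_{i\in\mathcal A}H(W_i\mid F)\ge m-\varepsilon-\frac\nu a. \tag{7}
$$

Fano's inequality gives $\delta:=H(W_\Sigma\mid F)=o(n)$.

For a set $\mathcal B$ of users, let

$$
X_{\mathcal B}=\sum_{i\in\mathcal B}Z_i^n,\qquad Y_{\mathcal B}=\sum_{i\in\mathcal B}W_i,\qquad S_{\mathcal B}=(X_{\mathcal B},Y_{\mathcal B}).
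$$

By (3), the data inside and outside $\mathcal B$ are independent given $(F,X_{\mathcal B})$. Consequently,

$$
H(Y_{\mathcal B}\mid F,X_{\mathcal B})=H(Y_{\mathcal B}\mid F,X_{\mathcal B},D_{\mathcal B^c})\le\delta.
$$

In particular, $H(S_{\mathcal B}\mid F)\le\nu+\delta$.

Order $\mathcal A$ uniformly at random, and choose $\theta$ uniformly from $[0,1)$. For real $x\ge1$, cut the ordering at the positions $\lfloor\theta+jx\rfloor$. Each complete piece is a uniformly random subset whose size is $x$ randomly rounded to an adjacent integer. Two consecutive pieces together have the law of one piece for $2x$.

Let $\mathcal B,\mathcal B'$ be the first two pieces. Taking expectations over this choice, define

$$
s(x)=\mathbb E\,H(S_{\mathcal B}\mid F),\qquad y(x)=\mathbb E\,H(Y_{\mathcal B}\mid F),\qquad \iota(x)=\mathbb E\,I(D_{\mathcal B};D_{\mathcal B'}\mid F).
$$

For $x\le a/2$, there are $\lfloor a/(2x)\rfloor$ disjoint consecutive pairs of pieces, all with the same law. Their mutual informations sum to at most $\mathrm{TC}(D\mid F)$, which is at most $\nu$ by Lemma 3. Hence $\iota(x)\le4x\nu/a$.

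Apply Lemma 6 to $S_{\mathcal B},S_{\mathcal B'}$ conditionally on $F$. Since $I(S;T)=H(T)-H(S')+I(S;S')$, we obtain

$$
y(x)\le\delta+(1+2\kappa)\big(s(2x)-s(x)\big)+(1+3\kappa)\frac{4x\nu}a. \tag{8}
$$

For an integer $j<a$, the identity $W_i=Y_{\mathcal B\cup\{i\}}-Y_{\mathcal B}$ gives $y(j)+y(j+1)\ge\mu$. Take $x_j=2^j\cdot4/3$. Its fractional part is $1/3$ or $2/3$, so $y(x_j)\ge\mu/3$.

Let $J$ be the number of indices $j\ge0$ with $x_j\le a/2$. For $a\ge3$, we have $J\ge\frac14\log a$. Sum (8) over these indices. The differences telescope and $\sum_jx_j\le a$, so

$$
\frac{J\mu}3\le J\delta+(1+2\kappa)(\nu+\delta)+4(1+3\kappa)\nu.
$$

Combining this with (7), dividing by $n$, and letting $n\to\infty$ proves the bound. ∎

## VII. Proof of Security

We prove Lemma 5. Fix $0<R'<R$, choose $L=\lfloor nR'/\log q\rfloor$, and fix a triple with parts $\mathcal C_1,\dots,\mathcal C_w$.

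First, we show that the hashed vectors are nearly uniform subject to their sum. Random linear maps form a universal hash family. The leftover hash lemma [25] states that such a map sends a source of min-entropy $k$ to within distance $\frac12\sqrt{2^{m-k}}$ of uniform, jointly with the map. Thus, for each $j<w$, the vector $\varphi(\rho_j)$ is within distance $2^{-\Omega(n)}$ of uniform given $(O',\varphi)$, where $O'$ belongs to the pair $(j,w)$.

It follows that the joint law of

$$
\big(O,\varphi,\varphi(\rho_1),\dots,\varphi(\rho_w)\big)
$$

changes by at most $2^{-\Omega(n)}$ if an independent uniform vector is added to $\varphi(\rho_j)$ and subtracted from $\varphi(\rho_w)$.

Perform this operation for $j=1,\dots,w-1$. The resulting hashed vectors are exactly uniform subject to their total, given $(O,\varphi)$. By the triangle inequality and data processing, the total change is at most $2^{-\Omega(n)}$. The total itself is determined by $(O,\varphi)$. When $w=1$, there is nothing to prove in this step.

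In the second phase, the coalition learns one new vector for each unit $x$:

$$
G_x=\sum_{i\in\mathcal H_x}W_i+\varphi\Big(\sum_{y\text{ a member of }x}r_y\Big).
$$

Each unprotected unit contains a user outside $\mathcal S\cup\mathcal T$, whose input is independent and uniform. Given $W_{\mathcal S}$, $W_{\mathcal T}$, $W_\Sigma$, the first phase and $\varphi$, the vectors $G_x$ of the unprotected units are therefore uniform subject to their sum. Hence the whole view can be generated from

$$
W_{\mathcal T},\quad O,\quad\varphi,\quad\Big(\sum_{x\in\mathcal C_j}G_x\Big)_{j=1}^w.
$$

If the hashed vectors were exactly uniform subject to their total, the last tuple would also be uniform subject to its total. That total depends on the inputs only through $W_\Sigma$ and $W_{\mathcal T}$, so the leakage would be zero.

The actual joint law is within distance $2^{-\Omega(n)}$ of this ideal law, and $W_{\mathcal S}$ takes at most $2^{Km}$ values. Continuity of conditional entropy gives leakage $2^{-\Omega(n)}$. The same protocol works for all of the finitely many triples. ∎

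## VIII. Conclusion

The value of correlated keys for secure aggregation depends on their algebraic structure as well as on their entropies. We proved a zero-error converse that captures this dependence for every finite key source and every security list. For mismatched zero-sum keys of fixed characteristic, it identifies a covering linear program as the cost of aggregation, up to a factor $O(\log^2K)$.

The exact capacity of a general source remains open, as do two more specific questions. The first is whether the logarithmic gap in Theorem 2(2) can be closed. The second is whether vanishing error helps substantially for small $\ell$. For binary keys, ternary inputs and all users protected, our bounds place $C$ between orders $1/(K\log K)$ and $1/\log K$.
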